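\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\TV}{\operatorname{TV}}

\title{Plateau-DPFL: How Many Public Labels Does\\ Differentially Private Federated Classification Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Public pre-training is a standard remedy for the noise in Differentially Private Federated Learning (DPFL). We characterize how many public labels are needed for every binary classification problem, up to a quasi-polynomial change in the number of clients. In our model the server is untrusted, all data are i.i.d., unlabeled public data are plentiful, and computation is unrestricted. The answer is a non-private quantity: the length $P$ of the longest initial plateau of a Bayesian learning curve, on which the loss drops by at most $\tau$ while the task remains unsolved. Suppose there are $m$ labeled public examples and $b$ records per client. If $m+b\le P$, then every fully interactive protocol with record-level $(1,\delta)$-privacy needs $\Omega(\min\{\tau^{-1/4},1/\delta\})$ private records. If $m+b\ge(1+\eta)(P+1)$ for a fixed $\eta>0$, then a number of clients quasi-polynomial in $P$ and $1/\tau$ suffices, even with pure client-level privacy. Both statements allow a fixed slack in accuracy. In this sense, one public label is worth one more record at every client. We apply the characterization to agnostic linear heads and to a model with an unknown feature extractor.
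\end{abstract}

\section{Introduction}
In Differentially Private Federated Learning (DPFL) without a trusted server, each client randomizes everything it sends \cite{lowy23}. When clients hold few records, the cost can be exponential: parities are easy for a trusted curator, but require exponentially many single-record clients \cite{klnrs}. Public data are a widely used remedy for privacy noise. Jin et al.\ \cite{jin} showed experimentally that pre-training improves DPFL, and derived convergence bounds for choosing between head-tuning, full-tuning and their combination. Their analysis takes the pre-trained model as given. It leaves open how much public data a task requires when the best possible fine-tuning strategy is used.

Existing answers concern a trusted curator or particular tasks. With a curator, $\tilde O(d/\alpha)$ unlabeled public examples suffice to learn any class of VC dimension $d$ to excess error $\alpha$ \cite{abm}. For mean estimation and convex optimization, combining public and private data does not improve the worst-case rates of the naive baselines \cite{lowy24}. There are also constructed tasks on which a small trusted or public sample and a large private sample succeed only together \cite{synergy,ganesh}, and recent work studies which datasets to select or mix \cite{kov,chen}. Without public labels, learning from single-record clients is equivalent to learning from statistical queries \cite{klnrs}, whose complexity was characterized by Feldman \cite{feldman}. Clients with many records are stronger \cite{gkm}. They can answer queries on $k$-tuples of examples, and reducing such queries to single examples has a cost exponential in $k$ \cite{bkw,fg}. We know of no earlier characterization of the number of public labels needed for a general class, even for single-record clients.

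We obtain one through the \emph{plateau length} $P$ of a problem. Informally, this is the largest number of examples that can fail to improve the Bayes predictor while the task is still unsolved. The main difficulty is that a learner may meet many plateaus in succession, and spending new public examples on each would cost far more than $P$. We show that a single public sample of size $(1+\eta)k$ lets single-record clients answer any prescribed number of adaptive $k$-tuple queries, to any prescribed accuracy. More queries and higher accuracy require more clients and unlabeled data, but no more public labels.

This paper makes three contributions. They concern binary classification with i.i.d.\ public and private data and plentiful unlabeled data, and they place no limit on computation. \emph{First}, we locate the threshold for DPFL at $m+b\approx P$, where $m$ counts public labels and $b$ counts records per client. The bounds match within a factor $1+\eta$, up to a quasi-polynomial change in the number of clients and a slack in accuracy (Theorems~\ref{thm:upper} and~\ref{thm:lower}). \emph{Second}, we deduce that on this scale only the sum $m+b$ matters, and that record-level approximate privacy is no more powerful than client-level pure privacy (Corollary~\ref{cor:exchange}). \emph{Third}, we bound $P$ in two cases. For distribution-free agnostic learning of a linear head to small excess error, it is nearly the whole non-private sample complexity. For a $p$-bit parity extractor under an $n$-bit head, with $\log n\ll p\ll n$, it is $(1+o(1))\sqrt{2pn}$.

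\section{Preliminaries}
\subsection{Differential Privacy}
\begin{definition}
\textbf{$(\epsilon,\delta)$-Differential Privacy \cite{dmns}:} A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
\[
\Pr[\mathcal M(S)\in E]\le e^\epsilon\Pr[\mathcal M(S')\in E]+\delta
\]
for all events $E$ and all adjacent datasets $S,S'$. At the \emph{record level}, adjacent datasets differ by replacing one record. At the \emph{client level}, any two datasets of one client are adjacent.
\end{definition}

\subsection{DPFL with Public Data}
Let $\X$ be a finite input space and $\Z=\X\times\{-1,1\}$. None of our general bounds depends on $|\X|$. Given a marginal $\mu$ and a target $f:\X\to[-1,1]$, let $D_f$ be the law of $(x,y)$ with $x\sim\mu$ and $\E[y\mid x]=f(x)$. Inner products and norms are those of $L^2(\mu)$ unless indicated. A model $h:\X\to[-1,1]$ predicts $1$ with probability $(1+h(x))/2$, so its error is $\err_f(h)=(1-\langle f,h\rangle)/2$.

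\begin{definition}
\textbf{Learning Problem:} A problem consists of a set $\mathcal F$ of targets, a class $\mathcal H$ of classifiers, and the admissible marginals, which are either one fixed $\mu$ or all $\mu$ (the distribution-free case). The excess error is $\ex_f(h)=\err_f(h)-\min_{c\in\mathcal H}\err_f(c)$.
\end{definition}

Realizable learning is the case $\mathcal F=\mathcal H$, and agnostic learning is the case $\mathcal F=[-1,1]^\X$.

\begin{definition}
\textbf{$(m,b,N)$-Protocol:} All parties see a labeled public sample $W\sim D_f^m$ and unlabeled examples from $\mu$. Each of $N\ge1$ clients holds an independent dataset from $D_f^b$, where $b\ge1$, and has independent private coins. The parties exchange public messages for any finite number of rounds, after which the server outputs $h$. The protocol is $(\epsilon,\delta)$-DP if the transcript is $(\epsilon,\delta)$-DP in each client's dataset, for all values of the other data. It \emph{attains} $\alpha$ if $\E\ex_f(h)\le\alpha$ for all admissible $\mu$ and all $f\in\mathcal F$.
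\end{definition}

This includes pre-training any architecture on the public data and then running any fine-tuning strategy of \cite{jin}. It does not include secure aggregation or shuffling.

A \emph{prior} $\pi$ is a finitely supported distribution on $\mathcal F$. Draw $f\sim\pi$ and $S\sim D_f^k$, and write $\bar f=\E f$ and $\hat f_S=\E[f\mid S]$, with $\hat f_S=0$ for impossible $S$. Define
\[
G_\pi(k)=\E\|\hat f_S-\bar f\|^2,\qquad \gap(\pi)=\min_h\E\ex_f(h).
\]
Thus $G_\pi(k)$ is the drop in Bayes squared loss after $k$ examples. It is nondecreasing in $k$, since posterior means form a martingale.

\begin{definition}
\textbf{Plateau Length:} For $\alpha\ge0$ and $0<\tau\le1$, let $P(\alpha,\tau)$ be the supremum of the integers $k\ge0$ for which some admissible $\mu$ and some prior $\pi$ satisfy $\gap(\pi)>\alpha$ and $G_\pi(k)\le\tau$. If there is no such $k$, set $P(\alpha,\tau)=0$.
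\end{definition}

For example, $k$ labels of a uniformly random $d$-bit parity determine at most $2^k$ of its values and leave the others unbiased. Under the uniform marginal, $G_\pi(k)\le2^{k-d}$.

\section{Plateau-DPFL Framework}
\subsection{Plateau-DPFL}
A \emph{$k$-ary query} is a function $\phi:\Z^k\to[-1,1]$, and its \emph{value} is $\E_{S\sim D_f^k}\phi(S)$. The clients can estimate a query with $k\le b$ directly. Each of $\lceil9/(\epsilon\zeta)^2\rceil$ fresh clients evaluates $\phi$ on its first $k$ records and adds Laplace noise of scale $2/\epsilon$. For $\epsilon\le1$, the average has expected absolute error at most $\zeta$.

Algorithm~\ref{alg} accesses the clients only in this way, and uses each client once. It is therefore $(\epsilon,0)$-DP at the client level. The server maintains an estimate $g_t$ of the target. In each round, either its current model is accurate or $k$ examples point from $g_t$ towards $f$. The server recovers this direction through $k$-ary queries, using $W$ to supply the $k-b$ examples that a client lacks.

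\begin{algorithm}[ht]
\caption{Plateau-DPFL, with parameters $k>P(\alpha,\tau)$, $T$, $\rho$, $u$}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $g_1=0$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Step 1:} Draw the pair $(h_t,A_t)$ of Lemma~\ref{lem:pair} for $g_t$, using $u$ fresh unlabeled examples.
\STATE \textbf{Step 2:} Compute an estimate $\hat a_t$ of $a_t=\E_{S\sim D_f^k}A_t(S,\cdot)$ by Lemma~\ref{lem:function}, with accuracy parameter $\rho$. Answer each query by Proposition~\ref{prop:query}, and round the answer to the nearest point of $2\rho\mathbb Z+\xi$, for a fresh uniform $\xi\in[0,2\rho)$.
\STATE \textbf{Step 3:} Let $g_{t+1}$ be $g_t+\hat a_t/\sqrt T$, clipped pointwise to $[-1,1]$.
\ENDFOR
\STATE Output $\bar h=\frac1T\sum_th_t$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
Throughout, $C$ denotes an absolute constant. We begin with the direction of progress. Combining a minimax argument with online learning in this way follows the approach of \cite{feldman}.

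\begin{lemma}
\label{lem:pair}
Progress Beyond the Plateau: Let $k>P(\alpha,\tau)$, $u>k+1$ and $g:\X\to[-1,1]$. From $u$ unlabeled examples, the server can draw a model $h$ and a function $A:\Z^k\times\X\to[-1,1]$ with the following property. For all admissible $\mu$ and $f\in\mathcal F$, the function $a=\E_{S\sim D_f^k}A(S,\cdot)$ satisfies
\[
\E\ex_f(h)\le\alpha+\frac2\tau\Big(\E\langle a,f-g\rangle+\frac{2(k+1)^2}{u}\Big).
\]
\end{lemma}

\begin{proof}
Fix $\mu$, and consider the payoff $\ex_f(h)-\frac2\tau\langle a,f-g\rangle$. It is affine in $(h,A)$, which ranges over a finite-dimensional cube. Against a prior $\pi$, choose $h$ attaining $\gap(\pi)$ and $A(S,\cdot)=(\hat f_S-g)/2$. Then
\[
2\,\E_\pi\langle a,f-g\rangle=\E\|\hat f_S-g\|^2\ge G_\pi(k),
\]
so the expected payoff is at most $\gap(\pi)-G_\pi(k)/\tau$. This is at most $\alpha$, because $\gap(\pi)\le1$, and either $\gap(\pi)\le\alpha$ or $G_\pi(k)>\tau$. By the minimax theorem and compactness, one pair $(h_\mu,A_\mu)$ satisfies
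\begin{equation}
\label{eq:minimax}
\ex_f(h_\mu)\le\alpha+\tfrac2\tau\big\langle\E_SA_\mu(S,\cdot),f-g\big\rangle\qquad\text{for all }f\in\mathcal F.
\end{equation}
This proves the lemma for a fixed marginal.

In the distribution-free case, fix such a pair for every marginal, and draw unlabeled $x_1,\dots,x_u$. Put $h(x)=h_{\mu'}(x)$, where $\mu'$ is the empirical measure of $x,x_2,\dots,x_u$. Put $A(S,x)=A_{\mu''}(S,x)$, where $\mu''$ is the empirical measure of $x$, the $k$ inputs of $S$, and $x_{k+2},\dots,x_u$.

Apply \eqref{eq:minimax} to the empirical measure $\hat\mu$ of $u$ independent draws from $\mu$, and take expectations. By exchangeability, the expected $\hat\mu$-error of $h_{\hat\mu}$ equals $\E\err_f(h)$. The expected minimum $\hat\mu$-error over $\mathcal H$ is at most the minimum $\mu$-error. So the left side is at least $\E\ex_f(h)$. The inner product on the right averages a quantity in $[-2,2]$ over $k+1$ independent indices in $[u]$. Conditionally on these indices being distinct, its expectation is $\E\langle a,f-g\rangle$. They fail to be distinct with probability at most $(k+1)^2/(2u)$, which gives the last term.
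\end{proof}

The direction $a$ is a function on a possibly huge domain. The next lemma recovers it from few scalar answers.

\begin{lemma}
\label{lem:function}
Recovering a Function from Queries: Let $\nu$ be a distribution on a finite set $\Omega$ from which the server can sample. Let $\phi:\Z^j\times\Omega\to[-1,1]$, $\phi_f=\E_{S\sim D_f^j}\phi(S,\cdot)$ and $0<\zeta\le1$. From $O(j/\zeta^4)$ $j$-ary queries, each answered with expected absolute error at most $\zeta$, the server can compute $\hat\phi:\Omega\to[-1,1]$ with
\[
\E\|\hat\phi-\phi_f\|_{L^1(\nu)}\le5\zeta.
\]
It uses $O(j/\zeta^4)$ draws from $\mu$ and $\nu$.
\end{lemma}

\begin{proof}
Draw $s=\lceil\zeta^{-2}\rceil$ unlabeled $j$-tuples. Each of their $2^{js}$ labelings $S_1,\dots,S_s$ gives a candidate $\frac1s\sum_i\phi(S_i,\cdot)$. Labels drawn according to $f$ would give an unbiased estimate of $\phi_f$ with pointwise variance at most $\zeta^2$. Hence the best candidate has expected $L^1(\nu)$ distance at most $\zeta$ from $\phi_f$.

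Draw $Q=\lceil2(js+1)/\zeta^2\rceil$ points $\omega_i\sim\nu$ and query each $\phi(\cdot,\omega_i)$. Return the candidate closest to the answers in empirical $L^1$ distance. By Hoeffding's maximal inequality, the largest difference between a candidate's empirical and true distances to $\phi_f$ has expectation at most $\sqrt{2\log(2^{js+1})/Q}\le\zeta$. Comparing the returned candidate with the best one incurs this difference twice and the mean answer error twice. The total is at most $5\zeta$.
\end{proof}

A few additional examples can now be supplied at exponential cost. For $b=1$, reductions of this kind appear in \cite{bkw,fg}.

\begin{lemma}
\label{lem:arity}
Adding a Few Examples: For $\epsilon,\zeta\in(0,1]$, a $(b+r)$-ary query can be estimated with expected absolute error at most $\zeta$ from $\epsilon^{-2}(2^{r+1}b/\zeta)^C$ fresh clients and unlabeled examples.
\end{lemma}

\begin{proof}
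Let $\nu$ be the law of $x\sim\mu$ with a fair random label, so that $D_f\le2\nu$. We apply Lemma~\ref{lem:function} repeatedly with parameter $\zeta'=\zeta/(10\cdot2^r)$. First estimate the function $z\mapsto\E_{S\sim D_f^b}\phi(S,z)$ in $L^1(\nu^r)$, and call the result $\psi_r$. Then, for $i=r,\dots,1$, estimate the function
\[
(z_1,\dots,z_{i-1})\mapsto\E_{z_i\sim D_f}\psi_i(z_1,\dots,z_i)
\]
in $L^1(\nu^{i-1})$, and call the result $\psi_{i-1}$. All the queries involved have arity $b$ or $1$, so the clients answer them directly. Since $D_f^i\le2^i\nu^i$, telescoping the numbers $\E_{D_f^i}\psi_i$ shows that $\psi_0$ has expected error at most $\sum_{i=0}^r2^i\cdot5\zeta'\le\zeta$.
\end{proof}

The central step is to show that, next to a public sample, a few additional examples are enough. Averaging a query over subsets of $W$ damps the high-order part of its sampling error. We remove the low-order part by polynomial extrapolation, using Hoeffding's decomposition \cite{hoeffding} and the classical Meixner polynomials. The correction is similar in spirit to higher-order influence functions \cite{robins}.

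\begin{lemma}
\label{lem:debias}
Cancelling the Public Sampling Error: Let $1\le j<m$, $\theta=j/m$ and $r\ge0$. There is a linear map taking each $\phi:\Z^j\to[-1,1]$ to a function $\psi$ on $\Z^m\times\Z^r$, with $|\psi|\le(r+1)(2m)^r$, such that for every distribution $D$ on $\Z$,
\[
\E_{W\sim D^m}\Big(\E_{S\sim D^r}\psi(W,S)-\E_{D^j}\phi\Big)^2\le\frac{\theta^{r+1}}{1-\theta^{r+1}}.
\]
\end{lemma}

\begin{proof}
\emph{Damping.} We may symmetrize $\phi$. Let $U(W)$ be its average over the $j$-element subsets of $W=(z_1,\dots,z_m)$. Hoeffding's decomposition reads $\phi=\sum_{J\subseteq[j]}\phi_{|J|}(z_J)$, where $\phi_0=\E\phi$ and each $\phi_i$ has mean zero in each argument. The terms are orthogonal, so $w_i=\binom ji\E\phi_i^2$ satisfies $\sum_iw_i\le1$. Averaging over subsets gives
\[
U=\sum_{i=0}^jU_i,\qquad U_i=\frac{\binom ji}{\binom mi}\sum_{J\subseteq[m],\,|J|=i}\phi_i(z_J),\qquad \E U_i^2=\frac{\binom ji}{\binom mi}\,w_i\le\theta^iw_i.
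\]

\emph{The polynomial.} Define $M_n(i)=\sum_l\binom nl\binom il(1-1/\theta)^l$. Then $M_n(0)=1$ and $\sum_nM_n(i)t^n=(1-t/\theta)^i(1-t)^{-i-1}$. For small $t,t'$, summing a geometric series gives
\[
\sum_{i\ge0}\theta^i\sum_{n,n'}M_n(i)M_{n'}(i)\,t^nt'^{\,n'}=\frac1{(1-\theta)(1-tt'/\theta)}.
\]
So the $M_n$ are orthogonal for the weights $\theta^i$, with squared norms $\theta^{-n}/(1-\theta)$. Put
\[
q(i)=\frac{1-\theta}{1-\theta^{r+1}}\sum_{n=0}^r\theta^nM_n(i)=:\sum_{l=0}^rc_l\binom il.
\]
Then $q(0)=1$ and $\sum_{i\ge0}\theta^iq(i)^2=1/(1-\theta^{r+1})$. Therefore
\begin{equation}
\label{eq:poly}
\theta^iq(i)^2\le\frac{\theta^{r+1}}{1-\theta^{r+1}}\qquad\text{for every integer }i\ge1.
\end{equation}
Moreover $\sum_l|c_l|\le r+1$, because $\theta^n\sum_l\binom nl(1/\theta-1)^l=1$ for each $n$.

\emph{The correction.} Let $E_e$ integrate coordinate $e$ of $W$ against $D$. The operator $\prod_{e\in I}(\mathrm{Id}-E_e)$ fixes $\phi_{|J|}(z_J)$ if $I\subseteq J$, and annihilates it otherwise. Hence
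\begin{equation}
\label{eq:correction}
\sum_{l=0}^rc_l\sum_{I\subseteq[m],\,|I|=l}\ \prod_{e\in I}(\mathrm{Id}-E_e)\,U=\sum_{i=0}^jq(i)U_i.
\end{equation}
By orthogonality and \eqref{eq:poly}, the right side is within the claimed mean squared distance of $U_0=\E\phi$. The left side equals $\E_S\psi(W,S)$ for
\[
\psi(W,S)=\sum_{l=0}^rc_l\sum_{|I|=l}\ \sum_{I'\subseteq I}(-1)^{|I'|}\,U(W^{I'\leftarrow S}),
\]
where $W^{I'\leftarrow S}$ has the coordinates in $I'$ replaced by the first $|I'|$ entries of $S$. This formula is linear in $\phi$, does not involve $D$, and obeys the stated bound.
\end{proof}

The cost of a $k$-ary query is governed by the exponent
\[
\kappa=\begin{cases}1,&k\le b,\\[2pt]1+\dfrac{\log(8k)}{\log\big(m/(k-b)\big)},&b<k<m+b.\end{cases}
\]
For $0<\eta\le1$, we have $\kappa=O(\eta^{-1}\log 2k)$ if $m+b\ge(1+\eta)k$, and $\kappa=O(1/\eta)$ if $m\ge2k^{1+\eta}$.

\begin{proposition}
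\label{prop:query}
Answering One Query: Suppose $k\le b$ or $k<m+b$, and let $\epsilon\in(0,1]$ and $\zeta\in(0,1/2]$. A $k$-ary query chosen independently of $W$ can be estimated from $W$ and $\epsilon^{-2}(k/\zeta)^{C\kappa}$ fresh clients and unlabeled examples. The expected absolute error, averaged also over $W$, is at most $\zeta$.
\end{proposition}

\begin{proof}
If $k\le b$, the clients answer directly. Otherwise let $j=k-b$, $\theta=j/m$ and $r=\lfloor\log(8/\zeta^2)/\log(1/\theta)\rfloor$, so that $\theta^{r+1}\le\zeta^2/8$. For each $S'\in\Z^b$, apply Lemma~\ref{lem:debias} to $\phi(\cdot,S')$, and call the result $\psi(W,S,S')$. By linearity, $\E_{S'}\psi$ is the image of $\E_{S'}\phi(\cdot,S')$. So $\E_{S,S'}\psi(W,S,S')$ differs from the value of $\phi$ by at most $\zeta/2$ in expectation over $W$.

Given $W$, the function $\psi/B$ with $B=(r+1)(2m)^r$ is a $(b+r)$-ary query. Estimate it to expected error $\zeta/(2B)$ by Lemma~\ref{lem:arity}. The cost is as stated, because $b<k$ and $2^rB\le(8m)^r\le(8/\zeta^2)^\kappa$.
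\end{proof}

\begin{theorem}
\label{thm:upper}
Let $\alpha\ge0$ and $\tau,\beta,\epsilon\in(0,1]$. Let $k>P(\alpha,\tau)$ be an integer with $k\le b$ or $k<m+b$. With suitable parameters, Plateau-DPFL is $(\epsilon,0)$-DP at the client level and attains $\alpha+\beta$ with
\[
N\le\epsilon^{-2}\Big(\frac{2k}{\tau\beta}\Big)^{C\kappa}
\]
clients. The number of unlabeled public examples obeys the same bound.
\end{theorem}

\begin{proof}
Take $T=\lceil(12/(\tau\beta))^2\rceil$, $\rho=\tau\beta/120$ and $u=\lceil24(k+1)^2/(\tau\beta)\rceil$. Consider first an \emph{ideal run}, in which Step~2 rounds the exact value of each query. Its answers are within $\rho$ of the truth, so Lemma~\ref{lem:function} gives $\E|\langle a_t-\hat a_t,f-g_t\rangle|\le10\rho$. Clipping does not increase the distance to $f$, and hence
\[
\|f-g_{t+1}\|^2\le\|f-g_t\|^2-\tfrac2{\sqrt T}\langle\hat a_t,f-g_t\rangle+\tfrac1T.
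\]
Summing gives $\frac1T\sum_t\langle\hat a_t,f-g_t\rangle\le T^{-1/2}$. Since $\ex_f$ is affine, Lemma~\ref{lem:pair} yields
\[
\E\ex_f(\bar h)\le\alpha+\frac2\tau\Big(\frac1{\sqrt T}+10\rho+\frac{2(k+1)^2}u\Big)\le\alpha+\frac\beta2.
\]

It remains to justify the reuse of $W$. We use the randomized rounding argument for replicable queries \cite{ilps}. The ideal run makes $Q=O(Tk/\rho^4)$ queries, and it is independent of $W$ and of the clients' data. For each of its queries, also run the estimator of Proposition~\ref{prop:query} with $\zeta=\beta\rho/Q$. A fresh shift rounds two numbers at distance $\Delta$ differently with probability at most $\Delta/(2\rho)$. So the probability that any rounded estimate differs from the rounded exact value is at most $Q\zeta/(2\rho)=\beta/2$. If none differs, the real run with the same clients and coins coincides with the ideal run, by induction on the queries. As $\err_f\in[0,1]$, the real run attains $\alpha+\beta$. Multiplying the cost of one query by $Q$, and adding the unlabeled examples of Steps~1 and~2, gives the resource bound.
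\end{proof}

The converse holds for fully interactive protocols under the weaker privacy requirement.

\begin{theorem}
\label{thm:lower}
Suppose $m+b\le P(\alpha,\tau)$. For every $(m,b,N)$-protocol that is $(\epsilon,\delta)$-DP at the record level, there are an admissible $\mu$ and a target $f\in\mathcal F$ with
\[
\E\ex_f(h)>\alpha-Nb\,\big(e^\epsilon\tau^{1/4}+\delta\big).
\]
This holds even if the protocol knows $\mu$.
\end{theorem}

\begin{proof}
Fix $\mu$ and $\pi$ with $\gap(\pi)>\alpha$ and $G_\pi(m+b)\le\tau$, and draw $f\sim\pi$. Call a record \emph{real} if it is drawn from $D_f$, and \emph{null} if it is drawn from $D_{\bar f}$. The unlabeled examples are independent of $f$, and we count them as part of the transcript. We write sums over transcripts $v$; for continuous messages these are integrals of densities.

\emph{The posterior has no large direction.} Let $Z$ consist of $\ell<m+b$ real records, and let $\Sigma_Z(x,x')=\operatorname{Cov}(f(x),f(x')\mid Z)$. Let $Z'$ extend $Z$ by one real record $(x',y')$. Then
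\[
\Sigma_Z(x,x')=\E\big[(\hat f_{Z'}(x)-\hat f_Z(x))\,y'\mid Z,x'\big].
\]
Square this identity and average over $x,x'\sim\mu$ and $Z$. Jensen's inequality and orthogonality of martingale increments give
\[
\E\|\Sigma_Z\|_{\mathrm{HS}}^2\le G_\pi(\ell+1)-G_\pi(\ell)\le\tau.
\]
Put $\lambda_Z=\|\hat f_Z-\bar f\|+\|\Sigma_Z\|_{\mathrm{HS}}^{1/2}$. For every function $w$ on $\X$,
\begin{equation}
\label{eq:flat}
\E\big[\,|\langle f-\bar f,w\rangle|\mid Z\big]\le\lambda_Z\|w\|,\qquad\text{and}\qquad\E\lambda_Z\le2\tau^{1/4}.
\end{equation}

\emph{One real client.} Given $f$ and $W$, let $\Pi_0$, $\Pi_i$ and $\Pi$ be the laws of the transcript when no client, only client $i$, and every client, respectively, has real records. Pass from $\Pi_0$ to $\Pi_i$ one record at a time. At step $j$, let $Z$ consist of $W$ and the first $j-1$ records of client $i$. Given $Z$, all data other than record $j$ are fixed or null. So the transcript is the output of a channel $K$ applied to record $j$. This channel is $(\epsilon,\delta)$-DP and does not depend on $f$.

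Fix $z_0\in\Z$, and let $K'(v\mid z)=\min\{K(v\mid z),e^\epsilon K(v\mid z_0)\}$. Privacy gives $\sum_v(K-K')(v\mid z)\le\delta$ for every $z$. Since $D_f(x,y)=\mu(x)(1+yf(x))/2$,
\[
K'D_f(v)-K'D_{\bar f}(v)=K(v\mid z_0)\,\langle f-\bar f,w_v\rangle,\qquad
w_v(x)=\frac{K'(v\mid x,1)-K'(v\mid x,-1)}{2K(v\mid z_0)},
\]
where $0/0=0$ and $|w_v|\le e^\epsilon/2$. By \eqref{eq:flat},
\[
\E\TV(KD_f,KD_{\bar f})\le\delta+\tfrac14e^\epsilon\,\E\lambda_Z\le\delta+\tfrac12e^\epsilon\tau^{1/4}.
\]
Convexity of total variation and the triangle inequality now give $\E\TV(\Pi_i,\Pi_0)\le b(\delta+\frac12e^\epsilon\tau^{1/4})$.

\emph{All clients.} We use the product structure of transcripts, as in the cut-and-paste argument of \cite{bgmnw}. Given $f$ and $W$, the probability of a transcript is a product with one factor for the server and one for each client. A client's factor depends only on the law of that client's data. Thus $\Pi/\Pi_0=\prod_iL_i$ on the support of $\Pi_0$, where $L_i=\Pi_i/\Pi_0$. Consequently
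\[
\TV(\Pi,\Pi_0)=\E_{\Pi_0}\Big(1-\prod_iL_i\Big)_+\le\sum_i\E_{\Pi_0}(1-L_i)_+=\sum_i\TV(\Pi_i,\Pi_0).
\]

When all clients are null, $h$ is independent of $f$ given $W$. Then $\E\langle f,h\rangle=\E\langle\hat f_W,h\rangle\le\langle\bar f,\E h\rangle+\sqrt\tau$, so the expected excess error is at least $\gap(\pi)-\sqrt\tau/2$. Making the clients real changes it by at most $\E\TV(\Pi,\Pi_0)\le Nb(\delta+\frac12e^\epsilon\tau^{1/4})$. Finally $\sqrt\tau\le Nb\,e^\epsilon\tau^{1/4}$, and some $f$ in the support of $\pi$ is at least as bad as the average.
\end{proof}

Together, the theorems give a statement that does not mention plateaus.

\begin{corollary}
\label{cor:exchange}
Let $\alpha\ge0$ and $\beta,\epsilon,\eta\in(0,1]$. Suppose an $(m,b,N)$-protocol attains $\alpha$ and is $(\epsilon,\delta)$-DP at the record level, with $\delta\le\beta/(2Nb)$. Put $k=m+b$. Then some $(m',b',N')$-protocol attains $\alpha+2\beta$ and is $(\epsilon,0)$-DP at the client level, with $N'\le\epsilon^{-2}(2kN/\beta)^{\chi}$, in each of the following cases:
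\[
\chi=\begin{cases}
O(\eta^{-1}\log2k)&\text{if }m'+b'\ge(1+\eta)k,\\
O(1/\eta)&\text{if }m'\ge2k^{1+\eta},\text{ even when }b'=1,\\
O(1)&\text{if }b'\ge k,\text{ even when }m'=0.
\end{cases}
\]
\end{corollary}

\begin{proof}
Take $\tau=(\beta/(6Nb))^4$, so that $Nb(e^\epsilon\tau^{1/4}+\delta)\le\beta$. Theorem~\ref{thm:lower} forces $P(\alpha+\beta,\tau)<k$. Now apply Theorem~\ref{thm:upper} with $(m',b')$.
\end{proof}

These results have three implications for pre-training. (1) Public labels should be compared with the dataset of one client, not with the total amount of private data. (2) Their benefit can be reproduced, with polynomial overhead in $N$, by giving every client that many more records. (3) While $m+b$ lies on a plateau, no architecture or fine-tuning schedule avoids the bound of Theorem~\ref{thm:lower}.

\section{Case Studies}
We now bound the plateau length for two problems.

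\subsection{Agnostic Head-Tuning}
Consider distribution-free agnostic learning of halfspaces on $\X=\{-1,0,1\}^d$. This is the task of competing with the best linear head on $d$ frozen features. Without privacy, $\Theta(d/\alpha^2)$ examples are necessary and sufficient.

\begin{proposition}
\label{prop:head}
Let $t\ge9$ be odd, with $2t\le d$ and $0<16\alpha^2t\le1$, and put $r=\lfloor d/(2t)\rfloor$. Then $P(\alpha,e^{-t/5})\ge\lfloor r/(64\alpha^2)\rfloor$.
\end{proposition}

\begin{proof}
We use the standard correlation between majority and parity. Form $r$ disjoint blocks of $2t$ coordinates. The marginal chooses a uniform block, fills it with fair signs, and sets all other coordinates to zero. The prior independently chooses a uniform $t$-element subset $I_i$ of each block $i$, among $K=\binom{2t}t\ge2^t$ possibilities. On block $i$, the target is $\gamma\prod_{l\in I_i}x_l$, where $\gamma=4\alpha\sqrt t\le1$.

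The majority of $t$ bits has absolute correlation $2^{1-t}\binom{t-1}{(t-1)/2}\ge(2t)^{-1/2}$ with their parity \cite[Section~5.3]{odonnell}. A single halfspace computes the suitably signed majority of $I_i$ on every block $i$. Since $\|\bar f\|=\gamma/\sqrt K$,
\[
\gap(\pi)\ge\frac\gamma2\big((2t)^{-1/2}-2^{-t/2}\big)>\frac\gamma{4\sqrt t}=\alpha.
\]

Suppose a block receives $\ell$ examples. Let $p_I$ be the posterior probability of the subset $I$, and let $L_I$ be its likelihood ratio against fair random labels, under which we write $\E_0$. Then
\[
\E\sum_Ip_I^2\le\E\max_Ip_I=\frac{\E_0\max_IL_I}K\le\frac{(\sum_I\E_0L_I^2)^{1/2}}K=\Big(\frac{(1+\gamma^2)^\ell}K\Big)^{1/2}.
\]
Parities are orthonormal, and $\ell$ is binomial with parameters $k$ and $1/r$. By Jensen's inequality, $G_\pi(k)\le\E\|\hat f_S\|^2\le(2^{-t}e^{k\gamma^2/r})^{1/2}$. For $k\le r/(64\alpha^2)$ we have $k\gamma^2/r\le t/4$, so this is at most $e^{-t/5}$.
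\end{proof}

Let $\epsilon\le1$ and $\delta\le\alpha/(4Nb)$. Let $t$ be the least odd integer above $20\log(12Nb/\alpha)$, and suppose that it meets the conditions of Proposition~\ref{prop:head}. By Theorem~\ref{thm:lower}, attaining $\alpha/2$ requires
\[
m+b=\Omega\Big(\frac d{\alpha^2\log(Nb/\alpha)}\Big).
\]
With small clients, the reduction to $\tilde O(d/\alpha)$ public examples that a trusted curator enjoys \cite{abm} is therefore lost.

\subsection{Pre-training a Feature Extractor}
Let $\mu$ be uniform on $\mathbb F_2^p\times[n]$. Let $\mathcal F=\mathcal H$ consist of the functions $f(x,i)=w_i(-1)^{s\cdot x}$, with an extractor $s\in\mathbb F_2^p$ and a head $w\in\{-1,1\}^n$. Even without privacy, attaining $\alpha$ takes at least $(1-2\alpha)n$ labels, since the sign of an unseen cell $i$ cannot be predicted.

\begin{proposition}
\label{prop:extractor}
Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1)$, and let $p\to\infty$ with $p=o(n)$. Put $k_\pm=\lfloor(1\pm\eta)\sqrt{2pn}\rfloor$. There is $c=c(\eta)>0$ such that eventually $k_-\le P(\alpha,\tau)\le k_+$ whenever $e^{-cp}\le\tau\le\alpha/n$.
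\end{proposition}

\begin{proof}
Let $R_k$ count the examples, among the first $k$, that fall in an already occupied cell. Comparing such an example with the first one in its cell gives a linear equation for $s$. The coefficient vectors of these equations are independent and uniform.

For the lower bound take the uniform prior, which has $\bar f=0$ and gap $1/2$. In an occupied cell the posterior mean vanishes outside one coset of the span of these $R_k$ vectors, and in an empty cell it vanishes everywhere. Thus $G_\pi(k)\le\E\min\{1,2^{R_k-p}\}$. Example $j$ lands in an occupied cell with conditional probability at most $(j-1)/n$. For $k=k_-$, these bounds sum to at most $(1-\eta)^2p$. Chernoff's inequality gives
\[
G_\pi(k_-)\le\Pr[R_{k_-}>(1-\eta)p]+2^{-\eta p}\le e^{-cp}.
\]

For the upper bound, the same conditional probability is at least $(j-1-2p)_+/n$ until $2p$ repeats have occurred. Since $p=o(k_+)$, these bounds sum to $(1-o(1))(1+\eta)^2p$ over $j\le k_+$. So $R_{k_+}\ge(1+\eta)p$ with probability tending to one, and the equations then have full rank with probability at least $1-2^{-\eta p}$. Full rank is thus an event of probability at least $1/2$, and it is independent of $f$. On this event, example $k_++1$ determines $f$ on its whole cell. Hence every prior with gap above $\alpha$ satisfies
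\[
G_\pi(k_++1)\ge\frac{\E\|f-\bar f\|^2}{2n}=\frac{1-\|\bar f\|^2}{2n}=\frac{\E\ex_f(\bar f)}n>\frac\alpha n\ge\tau.\qedhere
\]
\end{proof}

For instance, take $p=\lceil\sqrt n\rceil$, $\epsilon=1$, $\delta=0$, and any fixed target error in $(0,1/2)$. If $m+b\le(1-\eta)\sqrt{2pn}$, then $e^{\Omega(\sqrt n)}$ clients are necessary. If $m+b\ge(1+\eta)\sqrt{2pn}$, then $n^{O(\log n)}$ clients suffice, however the sum is split.

\textbf{Takeaways.} (1) For an agnostic linear head at small excess error, public labels must be nearly numerous enough to solve the task together with one client, unless the number of clients is more than quasi-polynomial. (2) With an unknown extractor, a public sample that alone predicts almost nothing can remove a stretched-exponential cost of privacy.

\section{Conclusion and Future Work}
For binary classification with i.i.d.\ data and plentiful unlabeled examples, the public labels and the records of one client must together outlast the longest plateau of the learning curve. Exceeding it by a factor $1+\eta$ is sufficient, up to a slack in accuracy and a quasi-polynomial change in the number of clients. We have not shown that this change can be made polynomial at the same threshold. Our polynomial bounds use either $b>P$ or about $P^{1+\eta}$ public labels. The protocol is also not computationally efficient in general. Closing these gaps, and treating heterogeneous clients and public data from a shifted distribution, are natural next steps.

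\end{document}
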